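# Round-Trip Lags and the Convergence of Multi-Block Primal–Dual Hybrid Gradient Methods with Small Constant Steps

Claude

*Autonomous unpublished manuscript*

**Abstract** He, Ma and Yuan showed that a nonsymmetric primal–dual hybrid gradient (PDHG) step can be made convergent by constant correction steps. We study when this remains possible for many bilinearly coupled blocks that exchange delayed, averaged or extrapolated values. For stationary schemes the answer is a linear feasibility condition. The round-trip lag of each link $\{i,j\}$ must have the form $m_i+m_j$ with $m_i<1/\alpha_i-1/2$, where $\alpha_i\in(0,2)$ is the correction step size of block $i$. Under this condition, sufficiently small constant proximal steps give convergence on every solvable finite-dimensional convex problem, with an ergodic $O(1/t)$ rate and a nonergodic $O(1/\sqrt t)$ rate. If the condition fails even with nonstrict inequalities, then for any proximal steps some bilinear problem with arbitrarily weak coupling diverges exponentially. In particular, fixed link delays can be repaired by constant corrections if and only if the round-trip delays have zero alternating sum on every even closed walk. When they do not, no linear time-invariant rule that treats the links of each block alike can repair them. For time-varying delays we give a sufficient condition, which covers all bounded delays between two blocks, and a counterexample on a star.

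**Keywords** Saddle point problem · Primal–dual hybrid gradient method · Correction step · Communication delay · Convergence rate

## 1 Introduction

Our starting point is the problem

$$\min_x\max_y\ \Phi(x,y):=\theta_1(x)-y^TAx-\theta_2(y),\tag{1.1}$$

where $\theta_1,\theta_2$ are closed proper convex functions on Euclidean spaces. Constraints are included as indicator functions. He, Ma and Yuan [5] appended constant corrections to the PDHG step of [2]:

$$\begin{cases}\tilde x^k=\arg\min_x\{\Phi(x,y^k)+\frac r2\|x-x^k\|^2\},\\ \tilde y^k=\arg\max_y\{\Phi(\tilde x^k+\tau(\tilde x^k-x^k),y)-\frac s2\|y-y^k\|^2\},\\ x^{k+1}=x^k-\alpha(x^k-\tilde x^k),\qquad y^{k+1}=y^k-\beta(y^k-\tilde y^k).\end{cases}\tag{1.2}$$

They wanted to repair a nonsymmetric predictor without the iteration-dependent step sizes of [6]. Their analysis requires a certain matrix $H$ to be symmetric, which amounts to the single equation $\beta=\alpha/\tau$.

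Large problems are split into many blocks, which are swept in turn or stored on different processors. Symmetry then imposes one equation per link, whereas there is only one correction step size per block. We ask which nonsymmetries can still be repaired.

Let $\mathcal G$ be a connected simple graph on $\{1,\dots,n\}$, $n\ge2$. We seek $u^*$ such that

$$0\in\partial\theta_i(u_i^*)+\sum_jS_{ij}u_j^*,\qquad i=1,\dots,n.\tag{1.3}$$

Here each $\theta_i$ is closed, proper and convex on a Euclidean space, $S_{ji}=-S_{ij}^T$, and $S_{ij}=0$ unless $\{i,j\}$ is a link of $\mathcal G$. A solution is assumed to exist. Bipartite graphs give the block-separable instances of (1.1), and general graphs also cover pairwise zero-sum network games. Iteration $k$ performs the following steps for $i=1,\dots,n$:

$$\text{(Algorithmic Framework)}\quad\begin{cases}v_{ij}^k=\sum_{l=-1}^D\gamma_{ijl}\,u_j^{k-l},\\ \tilde u_i^k=\arg\min_{u_i}\{\theta_i(u_i)+\langle u_i,\sum_jS_{ij}v_{ij}^k\rangle+\frac{r_i}2\|u_i-u_i^k\|^2\},\\ u_i^{k+1}=u_i^k-\alpha_i(u_i^k-\tilde u_i^k).\end{cases}\tag{1.4}$$

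Throughout, $D\ge1$, $r_i>0$, $\alpha_i\in(0,2)$, $\sum_l\gamma_{ijl}=1$, and $\gamma_{ij,-1}=0$ unless $j<i$. Unless stated otherwise, $u^k=\tilde u^k=u^0$ for $k<0$. The bound $\alpha_i<2$ is already necessary when $\theta_i$ is the indicator of a point.

The *message* $v_{ij}^k$ is what block $i$ sees of block $j$. Define its *lag*, and the *round-trip lag* of the link, by

$$\ell_{ij}=\frac1{\alpha_j}+\sum_l l\,\gamma_{ijl},\qquad R_{ij}=\ell_{ij}+\ell_{ji}.\tag{1.5}$$

For example, the message $\tilde u_j^{k-d}+\tau(\tilde u_j^{k-d}-u_j^{k-d})$ has lag $d-\tau/\alpha_j$. In (1.2) the round-trip lag is $1/\beta-\tau/\alpha$, so the symmetry condition of [5] says that it vanishes.

We measure the coupling relative to the step sizes by

$$L=\Big\|\big(\|S_{ij}\|/\sqrt{h_ih_j}\,\big)_{i,j}\Big\|,\qquad h_i=r_i/\alpha_i,\tag{1.6}$$

with spectral norms. For (1.2), $L^2=\alpha\beta\|A\|^2/(rs)$. A *scheme* consists of $\mathcal G$, the $\alpha_i$ and the message rule. We call it *universally convergent* if there is $L_0>0$ such that $u^k$ converges to a solution for all block dimensions, problems, $r_i$ and $u^0$ with $L\le L_0$.

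The criterion is the existence of real numbers $m_1,\dots,m_n$ with

$$\text{(Convergence Condition)}\qquad R_{ij}=m_i+m_j\ \text{ on every link},\qquad m_i<\frac1{\alpha_i}-\frac12\ \text{ for every }i.\tag{1.7}$$

We prove the following.

1. Condition (1.7) implies universal convergence, with ergodic and nonergodic rates of the same orders as in [5] (Theorems 3.3, 5.1 and 5.2).
2. If (1.7) fails even with $\le$ in place of $<$, the scheme diverges on bilinear problems with arbitrarily small $L$ (Theorem 6.2).
3. Fixed delays can be repaired by constant corrections exactly when a cycle condition holds (Corollary 4.2). Otherwise all linear time-invariant block rules fail as well, including momentum and optimistic gradient rules (Theorem 6.3).
4. Bounded time-varying delays can be repaired if they depend only on the sender (Theorem 4.3). Link-dependent ones can be irreparable even on a tree (Theorem 6.4).

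We do not optimize $L_0$. We also leave open the boundary case in which only the nonstrict version of (1.7) is feasible.

For two blocks without delays, nonsymmetric schemes have been analyzed by Banert, Upadhyaya and Giselsson [1], Upadhyaya [12], and Chang and Yang [3]. Their explicit step-size bounds are not improved here. With delays, Latafat and Patrinos [9] assume strong convexity, Hendrickson and Hale [7] regularize the Lagrangian, and Wu et al. [13] activate agents at random. Combettes and Eckstein [4] allow general convex problems and bounded delays, but compute a global correction step size at each iteration. Extrapolations designed for the delays, update rates or sweep order appear in [8, 15, 11]. These works give sufficient conditions for particular methods. To our knowledge, neither the criterion (1.7) nor the cycle obstruction has appeared before.

Our convergence proof adds subgradient inequalities between consecutive predictors, as in [1, 12]. This is an instance of the multiplier technique of Zames and Falb [14], applied to optimization methods in [10].

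Section 2 rewrites the problem and the framework, and Sect. 3 proves convergence. Section 4 solves (1.7) and treats special cases. Rates are derived in Sect. 5 and divergence results in Sect. 6. Section 7 concludes.

## 2 Variational Understanding

### 2.1 Reformulation of (1.3)

With $\theta(u)=\sum_i\theta_i(u_i)$, problem (1.3) is the variational inequality

$$\theta(u)-\theta(u^*)+\langle u-u^*,Su^*\rangle\ge0\qquad\forall u.$$

The change of variables $u_i\mapsto\sqrt{h_i}\,u_i$ preserves the scheme and $L$. Hence **we assume $h_i=1$ from now on**, and norms refer to these coordinates.

In the proofs we also move a chosen solution $u^*$ to the origin and replace $\theta_i$ by

$$f_i(x)=\theta_i(u_i^*+x)-\theta_i(u_i^*)+\langle (Su^*)_i,x\rangle\ \ge\ 0=f_i(0).$$

This is legitimate because messages are affine combinations. Put

$$\Delta^k=u^{k+1}-u^k,\qquad\tilde\Delta^k=\tilde u^{k+1}-\tilde u^k,\qquad p_i^k=\sum_jS_{ij}v_{ij}^k.$$

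Then (1.4) consists of the linear relations

$$\tilde u_i^k=u_i^k+\Delta_i^k/\alpha_i,\qquad \Delta^k+g^k+p^k=0,\tag{2.1}$$

and the inclusions $g_i^k\in\partial f_i(\tilde u_i^k)$ for $k\ge0$. Writing $f_i^k=f_i(\tilde u_i^k)$, we have

$$0\le f_i^k\le\langle g_i^k,\tilde u_i^k\rangle,\qquad \langle g_i^k,\tilde u_i^k-\tilde u_i^t\rangle\ge f_i^k-f_i^t\qquad(k,t\ge0).\tag{2.2}$$

Positive constants $c,C$ depend only on the scheme and may change from line to line. Set

$$\omega_k^2=\sum_{t=k-D}^k\|\Delta^t\|^2,\qquad N_k^2=\|u^k-u^*\|^2+\omega_k^2.$$

A quantity attached to block $j$ and time $k$ is *short* if it is a linear combination of $\Delta_j^{k-D},\dots,\Delta_j^k$ with bounded scalar coefficients determined by the scheme. For example, $v_{ij}^k-u_j^k$ is short. We repeatedly use the bound $\|(t_{ij}S_{ij})\|\le L\max|t_{ij}|$ for scalars $t_{ij}$. It gives, in particular, $\|p^k\|\le CLN_k$.

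### 2.2 Characterization of (1.4)

The analysis of [5] pairs $g^k$ with $\tilde u^k$. We pair it with

$$z_i^k=\tilde u_i^k+a_i^k(\tilde u_i^k-\tilde u_i^{k+1})+b_i(\tilde u_i^k-\tilde u_i^{k-1}),\tag{2.3}$$

where the weights $a_i^k,b_i\ge0$ are bounded. Let $w_i^k=1+a_i^k-a_i^{k-1}$. Dependence on $k$ is needed only in Sect. 4.2.4.

**Lemma 2.1** *Assume (1.7), and take $a_i^k=\max\{m_i,0\}$ and $b_i=\max\{-m_i,0\}$. There are constants $\sigma_{ij}=-\sigma_{ji}$ and short quantities $e_{ij}^k$ such that, for every sequence $\{u^k\}$,*

$$v_{ij}^k=z_j^k-\sigma_{ij}\Delta_j^k+e_{ij}^{k+1}-e_{ij}^k.\tag{2.4}$$

*Moreover, for some $\delta>0$,*

$$w_i^k\ge0,\qquad \frac{\min\{2,1+w_i^k\}}{2\alpha_i}-\frac12-a_i^k\ge\delta.\tag{2.5}$$

*Proof* The difference $v_{ij}^k-z_j^k$ is a fixed linear combination of $\Delta_j^{k-D},\dots,\Delta_j^{k+1}$. Evaluating it on the scalar sequence $u_j^k=k$ shows that the coefficients sum to $m_j-\ell_{ij}=:-\sigma_{ij}$.

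Each $\Delta_j^{k-l}-\Delta_j^k$ equals $e^{k+1}-e^k$ for a short $e^k$. Indeed, take $e^k=\Delta_j^k$ for $l=-1$ and $e^k=-\sum_{t=k-l}^{k-1}\Delta_j^t$ for $l\ge0$. This proves (2.4).

The equations in (1.7) give $\sigma_{ij}+\sigma_{ji}=0$. The inequalities in (1.7), together with $w_i^k=1$ and $\alpha_i<2$, give (2.5). □

Let $\Gamma=(\sigma_{ij}S_{ij})$ and $e_i^k=\sum_jS_{ij}e_{ij}^k$. Then (2.4) yields

$$p^k=Sz^k-\Gamma\Delta^k+e^{k+1}-e^k,\qquad \Gamma=\Gamma^T,\quad\|\Gamma\|\le CL,\quad\|e^k\|\le CL\omega_k.\tag{2.6}$$

For (1.2) with $\beta=\alpha/\tau$ and $m=0$, the matrix $I-\Gamma$ is the rescaled $H$ of [5]. The equations in (1.7) thus express symmetry after the test point of block $i$ has been given the lag $m_i$.

## 3 Convergence

This section assumes only (2.4), (2.5) and that $v_{ij}^k-u_j^k$ is short. Its constants depend only on $D$, $\delta$, and bounds on $1/\alpha_i$ and on the weights and coefficients above. Given these, they are independent of the number of blocks. The first estimate does not use convexity.

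**Lemma 3.1** *There is $L_0\in(0,1]$ such that, for $L\le L_0$ and $1\le s\le t$, all sequences satisfying (2.1) obey*

$$I_{s,t}+c\Big(\|u^t\|^2+\sum_{k=s}^t\|\Delta^k\|^2\Big)\le CN_s^2,\tag{3.1}$$

*where*

$$I_{s,t}=\sum_{k=s}^{t-1}\langle g^k,z^k\rangle+\sum_i\big(a_i^{t-1}+\tfrac14\big)\langle g_i^t,\tilde u_i^t\rangle.$$

*Proof* We substitute $-g^k=\Delta^k+p^k$ into $-I_{s,t}$ and estimate the two contributions separately.

For the first, fix a block and omit its index. Since $\tilde\Delta^k=(\Delta^{k+1}-(1-\alpha)\Delta^k)/\alpha$ and $|1-\alpha|<1$,

$$\begin{aligned}\langle\Delta^k,\tilde u^k\rangle&=\tfrac12\|u^{k+1}\|^2-\tfrac12\|u^k\|^2+\big(\tfrac1\alpha-\tfrac12\big)\|\Delta^k\|^2,\\ \langle\Delta^k,\tilde\Delta^k\rangle&\le\|\Delta^k\|^2+\tfrac1{2\alpha}\big(\|\Delta^{k+1}\|^2-\|\Delta^k\|^2\big),\\ \langle\Delta^k,\tilde\Delta^{k-1}\rangle&\ge\tfrac1{2\alpha}\big(\|\Delta^k\|^2-\|\Delta^{k-1}\|^2\big).\end{aligned}$$

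Define $V_k=\frac12\|u^k\|^2-\frac{a^{k-1}}{2\alpha}\|\Delta^k\|^2+\frac b{2\alpha}\|\Delta^{k-1}\|^2$. These relations give

$$\langle\Delta^k,z^k\rangle\ge V_{k+1}-V_k+\Big(\frac{1+w^k}{2\alpha}-\frac12-a^k\Big)\|\Delta^k\|^2\ge V_{k+1}-V_k+\delta\|\Delta^k\|^2.\tag{3.2}$$

At the terminal time put $a'=a^{t-1}+\frac14$. By (2.5), $1-\alpha a'\ge\alpha/4$. Therefore

$$\begin{aligned}V_t+a'\langle\Delta^t,\tilde u^t\rangle&\ge\frac{a'}{2\alpha}\|\Delta^t+\alpha u^t\|^2+\frac{1-\alpha a'}2\|u^t\|^2+\frac1{8\alpha}\|\Delta^t\|^2\\&\ge\frac\alpha8\|u^t\|^2+\frac1{8\alpha}\|\Delta^t\|^2.\end{aligned}\tag{3.3}$$

Summing over $k$ and over the blocks, the first contribution is at least $c(\|u^t\|^2+\sum_{k=s}^t\|\Delta^k\|^2)-CN_s^2$.

For the second contribution, let $X_k=\langle u^k,e^k\rangle-\frac12\langle u^k,\Gamma u^k\rangle$, so that $|X_k|\le CLN_k^2$. Because $S$ is skew and $\Gamma$ is symmetric, (2.6) gives

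$$\langle z^k,p^k\rangle-(X_{k+1}-X_k)=\langle z^k-u^k,e^{k+1}-e^k-\Gamma\Delta^k\rangle+\tfrac12\langle\Delta^k,\Gamma\Delta^k\rangle-\langle\Delta^k,e^{k+1}\rangle.$$

The right side has modulus at most $CL(\omega_k^2+\omega_{k+1}^2)$. The terminal terms containing $p^t$ have total modulus at most $CLN_t^2$. Thus the second contribution has modulus at most

$$CL\Big(N_s^2+\|u^t\|^2+\sum_{k=s}^t\|\Delta^k\|^2\Big).$$

For small $L_0$, adding the two contributions proves (3.1). □

The next estimate takes the place of Fejér monotonicity.

**Theorem 3.2** *Let $L\le L_0$, with $L_0$ sufficiently small. For every solution $u^*$ and every $s\ge0$,*

$$\sup_{t\ge s}N_t^2+\sum_{k\ge s}\|\Delta^k\|^2\le CN_s^2,\qquad N_0\le C\|u^0-u^*\|.\tag{3.4}$$

*If $a_i^k$ is independent of $k$, then also $\sum_{k\ge s}\langle g^k,\tilde u^k\rangle\le CN_s^2$.*

*Proof* By (2.1), (2.2) and $\alpha_i<2$,

$$0\le\langle g^k,\tilde u^k\rangle\le\|\Delta^k\|\|u^k\|-\tfrac12\|\Delta^k\|^2+CLN_k^2.$$

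For small $L_0$ this implies $\|\Delta^k\|^2\le C(\|u^k\|^2+\sum_{t=k-D}^{k-1}\|\Delta^t\|^2)$. Hence $N_0\le C\|u^0\|$ and $N_{k+1}\le CN_k$.

For $k\ge1$, let $F_k=\sum_i(b_if_i^{k-1}-a_i^{k-1}f_i^k)$. From (2.2) and (2.3),

$$\langle g^k,z^k\rangle\ge G_k+F_{k+1}-F_k,\qquad G_k:=\langle g^k,\tilde u^k\rangle+\sum_i(w_i^k-1)f_i^k\ge0.$$

The first part of (2.2) also gives

$$F_t+\sum_i\big(a_i^{t-1}+\tfrac14\big)\langle g_i^t,\tilde u_i^t\rangle\ge0,\qquad F_{s+1}\le CN_s^2.$$

Consequently $I_{s+1,t}\ge\sum_{k=s+1}^{t-1}G_k-CN_s^2$ for $t>s$. Insert this into (3.1), started at $s+1$, and use $N_{s+1}\le CN_s$. The terms with index $s$ are themselves at most $CN_s^2$, so (3.4) follows. The last assertion holds because $G_k=\langle g^k,\tilde u^k\rangle$ when $w_i^k=1$. □

**Theorem 3.3** *A scheme satisfying (2.4) and (2.5) is universally convergent. In particular, this holds under (1.7).*

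*Proof* By (3.4), $\{u^k\}$ is bounded and $\Delta^k\to0$. Along a subsequence with $u^k\to\bar u$, we have $\tilde u^k\to\bar u$ and $g^k\to-S\bar u$. Subdifferentials have closed graphs, so $\bar u$ is a solution. Apply (3.4) with $u^*=\bar u$. Then $N_s\to0$ along the subsequence, which forces $N_t\to0$ along the whole sequence. □

## 4 How to Ensure the Condition (1.7)

### 4.1 General Study

We say that the *cycle condition* holds if

$$R_{i_0i_1}-R_{i_1i_2}+R_{i_2i_3}-\dots-R_{i_{2q-1}i_0}=0\tag{4.1}$$

for every closed walk $i_0,\dots,i_{2q-1},i_0$ of even length.

**Theorem 4.1** *The equations in (1.7) are solvable if and only if the cycle condition holds. Suppose that it does.*

(i) *If $\mathcal G$ is bipartite, then (1.7) holds if and only if*

$$\frac1{\alpha_i}+\frac1{\alpha_j}-1>R_{ii_1}-R_{i_1i_2}+\dots+R_{i_{2q}j}\tag{4.2}$$

*for all $i,j$ on opposite sides, adjacent or not. The right side does not depend on the path $i,i_1,\dots,i_{2q},j$.*

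(ii) *If $\mathcal G$ is not bipartite, then $m$ is unique, and $2m_i$ is the alternating sum of $R$ along any odd closed walk starting at $i$.*

*Proof* If $R_{ij}=m_i+m_j$, alternating sums telescope. This proves the necessity of (4.1) and assertion (ii). It also shows that the right side of (4.2) equals $m_i+m_j$.

Conversely, assign a value $x$ to vertex 1 and transport it along walks by the reversible rule $m_j=R_{ij}-m_i$. By (4.1), even closed walks return $x$. If odd closed walks exist, choose $x$ so that one of them returns $x$. Every other odd closed walk then returns $x$ too, because its concatenation with the chosen one is even. The transported values are therefore well defined, and they solve the equations.

In the bipartite case, the remaining freedom is to add a constant on one side and subtract it on the other. All the slacks $1/\alpha_i-1/2-m_i$ can be made positive exactly when their minima over the two sides have a positive sum. This is (4.2). □

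### 4.2 Special Cases

#### 4.2.1 Case I: Two Blocks

For (1.2), inequality (4.2) becomes $\alpha<1+\tau$. It covers $\alpha=\beta=1$, $\tau>0$, which is the setting of [1, 12]. It also covers $\alpha<1$, $\beta=1$, $\tau=0$, which is the iteration of [3].

#### 4.2.2 Case II: Cyclic Sweeps

Let the blocks be visited in any fixed order, possibly interleaving primal and dual blocks. Let each block read the latest predictors, without extrapolation. Then $R_{ij}=1$ on every link, and $m_i=1/2$ solves the equations. On every graph, a common $\alpha<1$ gives universal convergence. By Theorem 6.2, a common $\alpha>1$ does not.

#### 4.2.3 Case III: Fixed Delays

Let $v_{ij}^k=\tilde u_j^{k-d_{ij}}$ with integers $d_{ij}\ge0$, where $d_{ij}\ge1$ for $j>i$. Now $R_{ij}=d_{ij}+d_{ji}$ does not depend on the $\alpha_i$.

**Corollary 4.2** *Some choice of the $\alpha_i$ makes this scheme universally convergent if and only if the cycle condition holds. In that case all sufficiently small $\alpha_i$ do. A connected bipartite graph has this property for all fixed delays if and only if it is a tree.*

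*Proof* The first two assertions follow from Theorems 3.3, 4.1 and 6.2. On a tree the equations in (1.7) can be solved recursively. Any other connected bipartite graph contains an even cycle. Taking all delays equal to 1, except for one delay 2 on that cycle, violates (4.1). □

For example, let two processors hold $(x_1,y_1)$ and $(x_2,y_2)$, with all four primal–dual links present, and run the Chambolle–Pock method. If messages between the processors arrive one iteration late, the alternating sum is $0-2+0-2\ne0$. No choice of $r,s$ is then safe for all problems with $\|A\|\le1$.

A faster link can also destroy convergence. On a path of four blocks with $\alpha_i=1/4$, the round trips $(5,5,5)$ satisfy (4.2). The round trips $(5,1,5)$ violate it strictly, since $7<5-1+5$.

If the delays are known, the link-specific extrapolation $\tau_{ij}=\alpha_jd_{ij}$ makes every lag zero. The obstruction therefore concerns methods that treat the links of a block alike.

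#### 4.2.4 Case IV: Time-Varying Delays

Now let $v_{ij}^k=\tilde u_j^{k-d_{ij}(k)}$ with integers $0\le d_{ij}(k)\le D$, where $d_{ij}(k)\ge1$ for $j>i$. The lag is replaced by the *backlog*

$$\ell_{ij}(k)=\#\{k'>k:\ k'-d_{ij}(k')\le k\}\in[0,D].$$

**Theorem 4.3** *Suppose that $\ell_{ij}(k)=a_j^k-b_j+\sigma_{ij}$, where $\sigma_{ij}=-\sigma_{ji}$, $b_j\ge0$ and $0\le a_j^k\le\bar a_j$. If $\alpha_j(1+2\bar a_j)<1$ for all $j$, the scheme is universally convergent.*

*In particular, this holds if the delays depend only on the sender and the time, and $\alpha_j<1/(2D+1)$. One $L_0$ serves all such delay sequences. For two blocks this covers all delays bounded by $D$.*

*Proof* Fix a directed link and set

$$e^k=\sum_{t=k-D}^{k-1}\#\{k'\ge k:\ k'-d_{ij}(k')\le t\}\,\tilde\Delta_j^t.$$

This quantity is short, and $e^{k+1}-e^k=\ell_{ij}(k)\tilde\Delta_j^k-(\tilde u_j^k-v_{ij}^k)$. By (2.3),

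$$v_{ij}^k-z_j^k=(b_j-\sigma_{ij})\tilde\Delta_j^k-b_j\tilde\Delta_j^{k-1}+e^{k+1}-e^k.$$

The first two terms form a fixed combination of $\Delta_j^{k-1},\Delta_j^k,\Delta_j^{k+1}$ whose coefficients sum to $-\sigma_{ij}$. The argument of Lemma 2.1 gives (2.4).

Since $\ell_{ij}(k-1)\le1+\ell_{ij}(k)$, we have $w_j^k\ge0$. Hence (2.5) holds and Theorem 3.3 applies. For sender-dependent delays, take $a_j^k=\ell_{ij}(k)$ and $b_j=\sigma_{ij}=0$. □

The bound $1/(2D+1)$ is within a factor of two of the best possible. Indeed, with all delays equal to $D$, a common $\alpha>2/(2D+1)$ fails by Theorem 6.2.

## 5 Convergence Rate

In this section the scheme is (1.4), condition (1.7) holds, and $L\le L_0$. We fix a solution $u^*$ and put $\rho=\|u^0-u^*\|$.

### 5.1 Convergence Rate in the Ergodic Sense

**Theorem 5.1** *Let $\bar u_t=\frac1{t+1}\sum_{k=0}^t\tilde u^k$. For every $u\in\operatorname{dom}\theta$,*

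$$\theta(\bar u_t)-\theta(u)+\langle\bar u_t-u,Su\rangle\le\frac{C\rho\,(\rho+\|u-u^*\|)}{t+1}.$$

*Proof* The left side is unchanged by the translation of Sect. 2.1, with $f=\sum_if_i$ in place of $\theta$. The vector $p^k-S\tilde u^k$ is a combination of $\Delta^{k-D},\dots,\Delta^k$ with fixed matrix coefficients of norm at most $CL$. Its sum over $k$ telescopes. By (2.1) and (3.4),

$$\Big\|\sum_{k=0}^t(g^k+S\tilde u^k)\Big\|\le C\rho.$$

Convexity of $f$ and skewness of $S$ give

$$f(\tilde u^k)-f(u)+\langle\tilde u^k-u,Su\rangle\le\langle g^k,\tilde u^k\rangle-\langle g^k+S\tilde u^k,u\rangle.$$

Sum over $k$, and use Theorem 3.2 and Jensen's inequality. □

### 5.2 Convergence Rate in a Nonergodic Sense

In [5] the residual is shown to be monotone by comparing each predictor with its predecessor. That argument uses symmetry. We compare each predictor with an exponential average of all its predecessors instead.

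**Theorem 5.2** *For every $t\ge0$,*

$$\|u^{t+1}-u^t\|^2+\operatorname{dist}^2\big(0,\partial\theta(\tilde u^t)+S\tilde u^t\big)\le\frac{C\rho^2}{t+1}.$$

*On each fixed problem, the left side is $o(1/t)$.*

*Proof* Put $g^k=-Su^0$ for $k<0$, so that (2.1) holds for all integers $k$. Let

$$\eta=\frac1{10(1+\max_i|m_i|)},\qquad q=1-\eta.$$

Let $\pi_k$ be the probability measure with mass $\eta q^{k-1-t}$ at each integer $t<k$. For a bounded sequence $x^k$, write $\hat x^k=x^k-\sum_t\pi_k(t)x^t$.

This filter commutes with shifts, so the filtered sequences satisfy (2.1) and Lemma 3.1 applies to them. Denote their versions of $\tilde u^k$, $N_k$ and $I_{s,t}$ by $y^k$, $\hat N_k$ and $\hat I_{s,t}$. Since $\hat u^{k+1}=q\hat u^k+\Delta^k$ and $\hat u^k=0$ for $k\le0$, (3.4) gives

$$\sum_k\hat N_k^2\le C\rho^2.\tag{5.1}$$

We next bound $\hat I_{s,t}$ from below. Fix a block and omit its index. For $k\ge0$ let $f_*^k=\langle g^k,\tilde u^k\rangle-f^k\ge0$. For $k<0$ define both $f^k$ and $f_*^k$ to be $\sup_{k',t'}|\langle g^{k'},\tilde u^{t'}\rangle|\le C\rho^2$. Then

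$$B(k,t):=f_*^k+f^t-\langle g^k,\tilde u^t\rangle\ge0\quad\text{for all }k,t,\qquad B(k,k)=0\quad\text{for }k\ge0.$$

Extend $B$ to probability measures by averaging in each argument. For $k\ge0$ put

$$P_k=B(k,\pi_k),\quad Q_k=B(\pi_k,k),\quad E_k=B(\pi_k,\pi_k),\quad J_k=\langle\hat g^k,y^k\rangle.$$

The measure $\pi_{k+1}$ is $q\pi_k$ plus mass $\eta$ at $k$. Hence

$$J_k=P_k+Q_k-E_k,\qquad E_{k+1}=q^2E_k+q\eta(P_k+Q_k)=qE_k+q\eta J_k.\tag{5.2}$$

By (5.1), $\sum_k|J_k|\le C\rho^2$. Since $E_0\le C\rho^2$, (5.2) implies $\sum_k(E_k+Q_k)\le C\rho^2$. Moreover,

$$\begin{aligned}\langle\hat g^k,y^{k+1}\rangle&=B(k,\pi_{k+1})+B(\pi_k,k+1)-B(k,k+1)-B(\pi_k,\pi_{k+1})\\&\le qP_k+Q_{k+1}/q-qE_k.\end{aligned}$$

Exchanging the two arguments of $B$ gives $\langle\hat g^{k+1},y^k\rangle\le qQ_k+P_{k+1}/q-qE_k$. Using $q\ge1/2$ and $P_k,Q_k\le J_k+E_k$, we obtain for $k\ge1$

$$\begin{aligned}\langle\hat g^k,y^k-y^{k+1}\rangle&\ge(Q_k-Q_{k+1})/q-\eta(2J_k+3E_k),\\ \langle\hat g^k,y^k-y^{k-1}\rangle&\ge q(Q_k-E_k)-q(Q_{k-1}-E_{k-1})-\eta(2J_k+3E_k).\end{aligned}$$

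Multiply these inequalities by $a$ and $b$ respectively, add $J_k$, and sum. We have $(a+b)\eta\le1/10$, and (5.2) gives

$$E_t\ge q^2E_{t-1},\qquad\sum_{k=s}^{t-1}J_k=\frac{E_t-E_s}{q\eta}+\frac1q\sum_{k=s}^{t-1}E_k.$$

It follows that, for $1\le s\le t$,

$$\sum_{k=s}^{t-1}\langle\hat g^k,\hat z^k\rangle\ge\Big(\frac4{5\eta}-2b\Big)E_t-\frac aqQ_t-C(E_s+Q_{s-1}).$$

Now add $(a+\frac14)J_t\ge(a+\frac14)(Q_t-E_t)$. Our choice of $\eta$ ensures $a/q\le a+\frac14$ and $\frac4{5\eta}\ge a+2b+\frac14$. The terms at time $t$ are therefore nonnegative, and

$$\hat I_{s,t}\ge-C\sum_i(E_{i,s}+Q_{i,s-1}).$$

Since $\Delta^t=\hat\Delta^t+\eta\hat u^t$, Lemma 3.1 yields

$$\|\Delta^t\|^2\le C\min_{1\le s\le t}\Big\{\hat N_s^2+\sum_i(E_{i,s}+Q_{i,s-1})\Big\}.$$

The expression in braces is nonnegative, and its sum over $s$ is at most $C\rho^2$. Thus $\|\Delta^t\|^2\le C\rho^2/(t+1)$ and $\|\Delta^t\|^2=o(1/t)$. Finally, $g^t+S\tilde u^t$ belongs to the residual set and has norm at most $C\omega_t$. □

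### 5.3 Convergence Rate under Strong Convexity

**Theorem 5.3** *If every $\theta_i$ is $\mu$-strongly convex, $0<\mu\le1$, then $\|u^t-u^*\|\le Ce^{-c\mu t}\rho$.*

*Proof* We have $\langle g^k,\tilde u^k\rangle\ge\mu\|\tilde u^k\|^2$, so Theorem 3.2 gives $\sum_{k\ge s}N_k^2\le CN_s^2/\mu$. Since $N_t\le CN_k$ for $k\le t$, it follows that $(t-s+1)N_t^2\le CN_s^2/\mu$. Thus $N_k$ is halved every $O(1/\mu)$ iterations. □

## 6 Divergence Results

We identify $\mathbb R^2$ with $\mathbb C$, so that skew-Hermitian matrices become real skew matrices. The rescaling in Sect. 2.1 is reversible, so each example below yields an example for any given $r_i$.

### 6.1 Necessity of the Condition

The following lemma turns a certificate of infeasibility into an unstable problem.

**Lemma 6.1** *For each directed link let $T_{ij}$ be analytic near $1$, with $T_{ij}(1)=1$ and $t_{ij}:=-T_{ij}'(1)$ real. Let $\Lambda$ be a matrix function analytic near $1$, with $\Lambda(1)=I$. Suppose that no vector $\nu\le0$ satisfies $\nu_i+\nu_j=t_{ij}+t_{ji}+1$ on all links.*

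*Then there are a real symmetric matrix $W$ supported on the links and $\varepsilon_0,\eta_0>0$ such that, for $0<\varepsilon<\varepsilon_0$ and $0\le\mu\le\eta_0\varepsilon^2$, the matrix*

$$K(\zeta)=(\zeta-1)I+\mu\Lambda(\zeta)-\mathrm i\varepsilon\big(W_{ij}T_{ij}(\zeta)\big)$$

*is singular at some $\zeta_\varepsilon=1+O(\varepsilon)$ with $|\zeta_\varepsilon|>1$.*

*Proof* By Farkas' lemma there are link weights $c_{ij}=c_{ji}$, of either sign, such that

$$\pi_i:=\sum_jc_{ij}\ge0,\qquad\chi:=\sum_{\{i,j\}}c_{ij}(t_{ij}+t_{ji}+1)>0.$$

Adding a small positive constant to all weights makes every $\pi_i$ positive. By the matrix-tree theorem, the principal cofactors of the Laplacian $\operatorname{diag}(\pi)-(c_{ij})$ are nonzero polynomials in the weights. After a further small perturbation, the Laplacian therefore has a one-dimensional kernel. Normalize so that $\sum_i\pi_i=1$.

Put $x_i=\sqrt{\pi_i}$ and $W_{ij}=c_{ij}/(x_ix_j)$. Then $Wx=x$ and $\|x\|=1$. The eigenvalue $1$ is simple because $I-W$ is congruent to the Laplacian. Since $\sum_{\{i,j\}}c_{ij}=1/2$,

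$$x^T(W_{ij}t_{ij})\,x=\chi-\tfrac12.$$

Write $\zeta=1+\mathrm i\varepsilon\lambda$ and $\mu=\eta\varepsilon^2$, with $0\le\eta\le\eta_0:=\chi/2$. Then

$$\frac{K(\zeta)}{\mathrm i\varepsilon}=\lambda I-W+\mathrm i\varepsilon\big(\lambda(W_{ij}t_{ij})-\eta I\big)+O(\varepsilon^2).$$

At $\varepsilon=0$ the determinant has the simple root $\lambda=1$. By the implicit function theorem, this root continues as $\lambda=1-\mathrm i\varepsilon(\chi-\frac12-\eta)+O(\varepsilon^2)$, uniformly in $\eta$. Hence

$$|\zeta_\varepsilon|^2=1+2(\chi-\eta)\varepsilon^2+O(\varepsilon^3)>1$$

for small $\varepsilon$. □

**Theorem 6.2** *Suppose that (1.7) has no solution even with nonstrict inequalities. Then there are a skew matrix $S^\circ$ with $2\times2$ blocks supported on $\mathcal G$, and $\varepsilon_0,\eta_0>0$, with the following property. Let*

$$S=\varepsilon S^\circ,\qquad\theta_i=\tfrac\mu2\|\cdot\|^2,\qquad0<\varepsilon<\varepsilon_0,\qquad0\le\mu\le\eta_0\varepsilon^2.$$

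*Then the iterates of (1.4) satisfy $\limsup_k\|u^k\|^{1/k}>1$ for all $u^0$ outside a proper subspace.*

*Proof* Take $T_{ij}(\zeta)=\sum_l\gamma_{ijl}\zeta^{-l}$ and $\Lambda(\zeta)=\operatorname{diag}(1+(\zeta-1)/\alpha_i)$. Then $t_{ij}=\ell_{ij}-1/\alpha_j$. The substitution $\nu_i=m_i-1/\alpha_i+1/2$ shows that Lemma 6.1 applies. Let $S^\circ=-\mathrm iW$.

If $\limsup_k\|u^k\|^{1/k}\le1$, the series $Y=\sum_{k\ge0}(u^k-u^0)\zeta_\varepsilon^{-k}$ converges. The linear recursion (2.1) then gives

$$K(\zeta_\varepsilon)Y=-\frac{\zeta_\varepsilon}{\zeta_\varepsilon-1}K(1)u^0.$$

Thus $\xi^*K(1)u^0=0$, where $\xi\ne0$ is a left null vector of $K(\zeta_\varepsilon)$. The matrix $(K(\zeta_\varepsilon)-K(1))/(\zeta_\varepsilon-1)=I+O(\varepsilon)$ is invertible for small $\varepsilon_0$, so $\xi^*K(1)\ne0$. Hence $u^0$ lies in a proper subspace. □

The choice $\mu=0$ is the bilinear counterexample. For $\mu>0$ the theorem shows what it costs to stabilize such a scheme by strong convexity. In unscaled coordinates take $S=S^\circ$, a small modulus $\mu$, and $r_i=\alpha_ih$. The scheme diverges whenever $1/\varepsilon_0<h\le\eta_0/\mu$. For larger $h$, even the uncoupled problem contracts only by a factor $1-O(\mu^2)$ per iteration. Under (1.7), Theorem 5.3 gives the rate $1-c\mu$ with $h$ independent of $\mu$.

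### 6.2 Other Block Rules

Consider $\theta_i=0$ and fixed delays. Let block $i$ produce the sequence $x_i^k$ that it transmits by any rule of the form

$$\mathcal P_i(\mathsf s)\,x_i=-\mathcal Q_i(\mathsf s)\,p_i,\qquad p_i^k=\sum_jS_{ij}x_j^{k-d_{ij}}.\tag{6.1}$$

Here $\mathsf s$ is the forward shift, and $\mathcal P_i,\mathcal Q_i$ are nonzero real polynomials with $\mathcal P_i(1)=0\ne\mathcal Q_i(1)$. The last condition ensures that the constant trajectories are exactly the solutions. This class contains relaxed, inertial, golden-ratio and optimistic gradient rules with any finite memory.

**Theorem 6.3** *Suppose that $R_{ij}=d_{ij}+d_{ji}$ violates the cycle condition. For all rules (6.1), there are arbitrarily small skew matrices $S$ supported on $\mathcal G$ for which (6.1) has a solution $x^k=\zeta^kU$ with $U\ne0$ and $|\zeta|>1$.*

*Proof* Let $\varphi_i=\mathcal P_i/\mathcal Q_i$. First couple a single link, by $S_{ij}=-S_{ji}=\varepsilon$. The characteristic equation is

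$$\zeta^{R_{ij}}\varphi_i(\zeta)\varphi_j(\zeta)=-\varepsilon^2.$$

Its left side is $\kappa(\zeta-1)^q(1+O(\zeta-1))$, with real $\kappa\ne0$ and $q\ge2$. It has roots $1+\varepsilon^{2/q}(\lambda+o(1))$ for all $\lambda$ with $\lambda^q=-1/\kappa$. If $q\ge3$, or if $q=2$ and $\kappa<0$, one such $\lambda$ has positive real part and the proof is finished.

Otherwise, by connectedness, all $\varphi_i'(1)$ are nonzero and have the same sign. After rescaling the blocks and possibly replacing $S$ by $-S$, we may assume $\varphi_i'(1)=1$. Put

$$T_{ij}(\zeta)=(\zeta-1)\zeta^{-d_{ij}}/\varphi_i(\zeta).$$

Then $t_{ij}-d_{ij}$ depends only on $i$. The numbers $t_{ij}+t_{ji}+1$ thus have the same alternating sums (4.1) as the $R_{ij}$, so they are not of the form $\nu_i+\nu_j$. Apply Lemma 6.1 with $\mu=0$ and take $S=-\mathrm i\varepsilon W$. □

### 6.3 Time-Varying Delays on a Star

**Theorem 6.4** *Let $\mathcal G$ be the star with center $4$ and leaves $1,2,3$. In the scheme of Sect. 4.2.4, let all delays equal $1$, except that $d_{41}(k)=d_{24}(k)=2$ for even $k$. For all $\alpha_i\in(0,2)$ and $r_i>0$, there are bilinear problems with arbitrarily small $L$ that have an exponentially growing trajectory for a suitable initial history.*

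*Proof* Give the center the variables $(x,w)\in\mathbb C^2$ and the leaves the variables $y\in\mathbb C^3$. Let $S=\varepsilon S_0+\varepsilon'S_1$, where

$$S_0(x,w,y)=(y_1+y_2+y_3,\ 0,\ -x\mathbf 1),\qquad S_1(x,w,y)=(0,\ b^*y,\ -wb).$$

The vector $b$ is chosen below.

We seek predictors $\tilde u^k=\zeta^k(U+(-1)^kU')$ with $\zeta$ near $1$. The increment $\Delta_i^k$ then has the two amplitudes $\varphi_i(\zeta)U_i$ and $\varphi_i(-\zeta)U_i'$, where $\varphi_i(\zeta)=\alpha_i(\zeta-1)/(\zeta-1+\alpha_i)$. A constant link transmits the amplitudes $\zeta^{-1}(U_j,-U_j')$. An alternating link transmits $(\psi_+,\psi_-)(U_j+U_j')$, where $\psi_\pm=(\zeta^{-2}\pm\zeta^{-1})/2$.

Let $B$ consist of the blocks $S_{41}$ and $S_{24}$ of $S$. The iteration becomes

$$K_0U+\psi_+BU'=0,\qquad K_1U'+\psi_-BU=0.$$

Here $K_0$ is $\operatorname{diag}(\varphi_i(\zeta))$ plus the blocks of $S$ multiplied by $\zeta^{-1}$ or $\psi_+$, and $K_1=\operatorname{diag}(\varphi_i(-\zeta))+O(\|S\|)$. Since $\varphi_i(-1)\ne0$, we can fix an arbitrarily small $\varepsilon>0$ and eliminate $U'$ for $(\zeta,\varepsilon')$ near $(1,0)$. This leaves $KU=0$, where

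$$K=K_0-\psi_+\psi_-BK_1^{-1}B,\qquad K|_{\zeta=1}=S.$$

Let $M=\partial_\zeta K$ at $(\zeta,\varepsilon')=(1,0)$. It does not depend on $b$. On the three-dimensional space $\mathcal N=\ker S_0=\{x=0,\ \sum_jy_j=0\}$, we obtain from $\varphi_i'(1)=1$ and $\psi_-'(1)=-1/2$ that

$$U^*MU=|w|^2+\|y\|^2+\kappa\,\bar y_2y_1,\qquad\kappa=-\tfrac12\varepsilon^2(K_1^{-1})_{xx}.$$

For small $\varepsilon$, the number $\kappa$ is real, nonzero and small. The compression $M_y$ of $M$ to the plane $\sum_jy_j=0$ is therefore invertible. Choose $y^\circ=(1,\mathrm i,-1-\mathrm i)$ and $b=M_yy^\circ$. Then $b^*y^\circ$ is not real.

Put $\zeta=1+\varepsilon'\lambda$, so that $K=\varepsilon S_0+\varepsilon'(\lambda M+S_1)+O(\varepsilon'^2)$. The matrix $S_0$ is invertible on $\mathcal N^\perp$. As $\varepsilon'\to0$, the function $\varepsilon'^{-3}\det K$ thus tends, locally uniformly in $\lambda$, to a nonzero multiple of

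$$\det\begin{pmatrix}\lambda&b^*\\-b&\lambda M_y\end{pmatrix}=\lambda\,(\lambda^2+b^*y^\circ)\det M_y.$$

This polynomial has a root with positive real part. By Hurwitz's theorem, $K$ is singular at some $\zeta$ with $|\zeta|>1$ for all small $\varepsilon'>0$. □

## 7 Conclusions

The symmetry condition of He, Ma and Yuan says that a round-trip lag is zero. For stationary multi-block schemes with small constant steps, what matters is that the round-trip lags split into contributions of the blocks, each bounded in terms of that block's correction step size. Apart from the boundary case, this condition separates convergence on all convex problems from exponential divergence on bilinear ones. When it holds, rates of the same orders as in the symmetric case remain valid. The largest admissible $L_0$, and a necessary and sufficient condition for time-varying delays, remain open.

## References

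1. Banert, S., Upadhyaya, M., Giselsson, P.: The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$. Optim. Lett. **20**, 503–520 (2026)
2. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. **40**, 120–145 (2011)
3. Chang, X., Yang, J.: A golden ratio primal-dual algorithm for structured convex optimization. arXiv:1910.13260
4. Combettes, P.L., Eckstein, J.: Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions. Math. Program. **168**, 645–672 (2018)
5. He, B., Ma, F., Yuan, X.: An algorithmic framework of generalized primal–dual hybrid gradient methods for saddle point problems. J. Math. Imaging Vis. **58**, 279–293 (2017)
6. He, B., Yuan, X.: Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. SIAM J. Imaging Sci. **5**, 119–149 (2012)
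7. Hendrickson, K., Hale, M.: Totally asynchronous primal-dual convex optimization in blocks. arXiv:2107.10338
8. Hsieh, Y.-G., Iutzeler, F., Malick, J., Mertikopoulos, P.: Multi-agent online optimization with delays: asynchronicity, adaptivity, and optimism. J. Mach. Learn. Res. **23** (2022)
9. Latafat, P., Patrinos, P.: Primal-dual algorithms for multi-agent structured optimization over message-passing architectures with bounded communication delays. arXiv:1809.07199
10. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)
11. Song, C., Diakonikolas, J.: Cyclic coordinate dual averaging with extrapolation. SIAM J. Optim. **33** (2023)
12. Upadhyaya, M.: The Chambolle–Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$. arXiv:2604.06423
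13. Wu, T., Yuan, K., Ling, Q., Yin, W., Sayed, A.H.: Decentralized consensus optimization with asynchrony and delays. arXiv:1612.00150
14. Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**, 89–108 (1968)
15. Zhang, J., Jaillet, P.: Multi-timescale primal dual hybrid gradient with application to distributed optimization. arXiv:2506.15387
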